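# Sharp Bounds under Copula Stability in Difference-in-Differences Designs with Many Groups and Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghanem, Kédagni and Mourifié (2023) bound a counterfactual distribution by assuming that the copula between the untreated outcome and group membership is constant over time. Their result uses a never-treated control group and a strict monotonicity condition on the copula. We derive the sharp bounds implied by copula stability for any finite number of groups and periods, any treatment pattern and any real-valued outcome. Strict monotonicity may be imposed for any subset of the groups, or for none, and the untreated distributions may be known only up to monotone bands. The bounds come from chains of rank comparisons of bounded length, and the model fits the data if and only if no closed chain lowers a rank. In the two-group design we settle their sharpness conjecture: it fails at certain ties and holds elsewhere. Under an integrability condition, we also obtain sharp bounds on monotone rank-dependent welfare effects averaged within a group or within a period. Computing the sharp bound on the average effect over all treated cells is NP-hard in general.

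## 1. Introduction

Wage floors, caps and reporting thresholds create mass points, and their effects are concentrated in part of the outcome distribution. Evaluating them calls for the distribution that would have prevailed without the policy. Such policies are seldom introduced once and in one place. Jurisdictions adopt them at different dates, some programs expire, and often no jurisdiction stays untreated throughout. The outcome may also be top-coded or recorded in brackets.

Ghanem, Kédagni and Mourifié (2023), hereafter GKM, handle mass points by assuming *copula stability*. Their Theorem 1 bounds the counterfactual distribution with two groups and two periods, under a support condition and strict monotonicity of the horizontal copula. They state that the bounds are sharp when the pre-treatment distribution function has closed range, and conjecture that closedness is unnecessary. Their Theorem 2 intersects the bounds over several pre-treatment periods, without a sharpness claim, and a remark proposes a version of the assumption for staggered adoption.

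This paper determines what copula stability identifies in a general design. We allow finitely many groups and periods, an arbitrary treatment pattern and arbitrary outcome distributions on the real line. We impose no support condition, and strict monotonicity is optional group by group. Each untreated distribution need only be known to lie in a monotone band.

Our main result, Theorem 1, gives a necessary and sufficient condition for the model to fit the data, together with sharp bounds on every counterfactual distribution function. It also describes, up to pointwise limits, the joint identified set of all the counterfactual distributions of any one group. The bounds pass ranks along chains that alternate between periods and groups. Chains of at most $4G$ steps suffice when there are $G$ groups. They can be strictly more informative than all comparisons of two groups in two periods, and can refute the model when no such comparison does.

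In GKM's design, we show that their bounds are sharp, with any finite number of pre-treatment periods and no closed-range condition, except at an explicit countable set of control-group ranks. At those ranks they can fail to be sharp, even when the range is closed, and we give the correction. If strict monotonicity is dropped, the sharp bounds are obtained by exchanging the two generalized quantile functions in their formula.

We then study integrable rank-dependent welfare effects. For monotone welfare functions, the bounds for single cells can be added within a group or within a period without losing sharpness. Suppose next that the untreated cells are observed exactly, nothing is assumed about the others, and each period has an untreated group satisfying strict monotonicity. Adding over *all* treated cells is then sharp for all data if and only if every two periods share such a group. Without this property, computing the sharp bound on the overall average effect is NP-hard.

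Section 2 contains the framework and the identification results. Section 3 treats welfare parameters, and Section 4 gives a numerical illustration. The proofs are in the appendix.

### Related Literature

Athey and Imbens (2006) introduce changes-in-changes, derive bounds for discrete outcomes with two groups and two periods, and combine such comparisons when there are more groups and periods.

The closest work since GKM is Hounyo (2026). For two groups and finitely supported outcomes, he proves sharpness with several pre-treatment periods, finds the exact testable restriction, and projects confidence rectangles onto the counterfactual. He also shows that ties in control probabilities are an obstacle to inference. His Theorem 1 gives the finite two-group case of (2.4) and (2.5) below. In his setting, pairwise comparisons suffice. Gutknecht and Liu (2026) pass bands generated by underreporting through the two-group, two-period model with finitely many outcomes, and prove sharpness under support conditions. Our Theorem 1 needs neither finite supports nor a never-treated group.

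Paths and cycles in a bipartite graph are familiar from rank-one matrix completion (Király and Theran, 2013), and Bellégo, Benatia and Dortet-Bernadet (2025) chain linear difference-in-differences comparisons. Our proof strategy comes from revealed preference theory. There, a cycle condition characterizes rationalizability and a transitive closure bounds counterfactuals (Afriat, 1967; Varian, 1982). Nishimura, Ok and Quah (2017) obtain continuous rationalizations from closed preorders. We use the extension theorem of Nachbin (1965). The work here lies in finding a compact space on which copula stability, with arbitrary jumps and flat pieces, becomes a closed preorder.

## 2. Analytical Framework and Main Identification Results

Let $\mathcal T$ be a finite set of periods. Group membership is $D\in\mathcal G=\{0,\dots,G-1\}$, with $p_g=\mathbb P(D=g)>0$, $q_g=\mathbb P(D\le g)$ and $q_{-1}=0$. The untreated potential outcome $Y_{t0}$ is real-valued, and $F_{t|g}$ is its cumulative distribution function (cdf) given $D=g$. We call $F=(F_{t|g})$ an *array*.

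The design is the set $E\subseteq\mathcal T\times\mathcal G$ of *untreated cells*, in which the realized outcome is $Y_{t0}$. The other cells, including any affected by anticipation or carryover, are called treated.

For a cdf $H$ and a half-line $Z$, we write $H(Z)$ for the probability of $Z$. Left limits are written $H(y-)$. A cdf and its left limit equal $0$ at $-\infty$ and $1$ at $+\infty$.

### 2.1. Identifying Assumptions

**Assumption 1 (Copula stability).** There is a copula $C$ such that $\mathbb P(Y_{t0}\le y,D\le g)=C(F_{Y_{t0}}(y),q_g)$ for all $t$, $g$ and $y$.

**Assumption 2 (Strict monotonicity on $\mathcal A$).** For a given, possibly empty, set $\mathcal A\subseteq\mathcal G$, the copula can be chosen so that $u\mapsto C(u,q_g)-C(u,q_{g-1})$ is strictly increasing for every $g\in\mathcal A$.

With two groups and $\mathcal A=\{0\}$, these are GKM's assumptions. With more groups, Assumption 1 is the condition they propose for staggered adoption. Assumption 2 has real content. For instance, it rules out a mass point in one group at a value where a group in $\mathcal A$ has none.

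**Lemma 1.** *An array satisfies Assumptions 1 and 2 if and only if*
$$F_{t|g}=\Gamma_g\circ H_t\quad\text{for all }t,g,\tag{2.1}$$
*where each $H_t$ is a cdf and each $\Gamma_g$ is a continuous nondecreasing map of $[0,1]$ onto itself, strictly increasing if $g\in\mathcal A$.*

We call $(\Gamma,H)$ a *representation* of the array. The next assumption describes what the researcher knows.

**Assumption 3 (Bands).** For each cell there are known nondecreasing functions $\underline F_{t|g},\overline F_{t|g}:\mathbb R\to[0,1]$ with $\underline F_{t|g}\le F_{t|g}\le\overline F_{t|g}$.

The leading case is *standard data*: both functions equal $F_{t|g}$ in untreated cells, and they equal $0$ and $1$ in treated cells. Other bands are also useful. With top-coding at $c$, the band is exact below $c$ and equals $[F_{t|g}(c-),1]$ from $c$ on. If treatment raises the outcome in the sense of first-order dominance, the observed cdf of a treated cell serves as $\underline F_{t|g}$.

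An array is *admissible* if it satisfies Assumptions 1–3, and $\Theta$ denotes the set of admissible arrays. Bounds are *sharp* if they equal the infimum and the supremum over $\Theta$. With standard data, $\Theta$ is also the identified set when a panel is observed, because the missing outcomes can be drawn independently of the observed ones given $D$.

### 2.2. Main Identification Result

We treat periods and groups as distinct *nodes*, and give each node $n$ a family $I_n$ of *cuts*, ordered by inclusion.

- For a period $t$, the cuts are the half-lines $\emptyset$, $(-\infty,y)$, $(-\infty,y]$ and $\mathbb R$.
- For a group $g$, the cuts are $v^-$ and $v^+$ for $v\in[0,1]$. Here $v^-=[0,v)$, while $v^+=[0,v]$ if $g\notin\mathcal A$ and $v^+=[0,v)$ if $g\in\mathcal A$. The length of a cut $V$ is $|V|$.

A *state* is a pair $(n,B)$ with $B\in I_n$. We abbreviate $(t,(-\infty,y])$ to $\langle t,y\rangle$. Every cell, treated or not, converts outcomes into ranks and ranks into outcomes:
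$$\rho_{t|g}(Z)=\bigcup_{y\in Z}\overline F_{t|g}(y)^+\in I_g,\qquad \kappa_{t|g}(V)=\{y:\underline F_{t|g}(y-)\in V\}\in I_t.\tag{2.2}$$

A *step* leads from $(t,Z)$ to $(g,\rho_{t|g}(Z))$, or from $(g,V)$ to $(t,\kappa_{t|g}(V))$. A *walk* is a finite, possibly empty, sequence of steps. We write $(n,B)\preceq(n',B')$ if some walk leads from $(n,B)$ to a state $(n',B'')$ with $B''\subseteq B'$. The maps in (2.2) are monotone, so $\preceq$ is reflexive and transitive. Define
$$L_{t|g}(y)=\sup\{v:(g,v^-)\preceq\langle t,y\rangle\},\qquad U_{t|g}(y)=\inf\{v:\langle t,y\rangle\preceq(g,v^+)\}.\tag{2.3}$$

**Theorem 1.** *Let the set $\mathcal A$ and the bands in Assumption 3 be arbitrary.*

*(i) $\Theta$ is nonempty if and only if the following condition holds:*

> **(C)** *Whenever a walk of at most $4G$ steps leads from a group state $(g,V)$ to $(g,V')$, we have $|V'|\ge|V|$.*

*Under (C), walks of at most $4G$ steps suffice in the definition of $\preceq$, and the following statements hold.*

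*(ii) Every admissible array satisfies $L_{t|g}(y)\le F_{t|g}(y)\le U_{t|g}(y)$. These bounds are sharp for all $t,g,y$, and every value strictly between them is attained.*

*(iii) Fix a group $g$ and functions $K_t:\mathbb R\to[0,1]$, $t\in\mathcal T$. There are $F^k\in\Theta$ with $F^k_{t|g}(y)\to K_t(y)$ for all $t$ and $y$ if and only if*
$$L_{t|g}\le K_t\le U_{t|g}\ \text{ for all }t,\qquad K_s(y)\le K_t(y')\ \text{ whenever }\langle s,y\rangle\preceq\langle t,y'\rangle.$$
*Both $(L_{t|g})_t$ and $(U_{t|g})_t$ satisfy these conditions.*

*(iv) Fix a period $t$. There are $F^k\in\Theta$ with $F^k_{t|g}(y)\to U_{t|g}(y)$ for all $g$ and $y$. The same is true for $L$.*

For intuition, order the population by the latent rank $u$ in (2.1). The state $(t,Z)$ stands for the individuals whose untreated outcome in period $t$ lies in $Z$. The state $(g,V)$ stands for those whose rank $\Gamma_g(u)$ on the scale of group $g$ lies in $V$. Both are lower segments of the population, and a step can only increase the share that the segment covers. A walk therefore cannot return to a group at a lower rank, and every walk between a period and a group yields a bound. The theorem shows that these bounds cannot be improved.

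The cuts $v^-$ and $v^+$ differ for $g\notin\mathcal A$ because a positive share of the population may then have rank exactly $v$ on the scale of $g$. Limits are needed in (iii) and (iv) because the bounds need not be cdfs.

**Remark 1 (Computation).** Start from a state, keep at each node the smallest cut reached so far, and update all nodes $4G$ times, as in the Bellman–Ford algorithm. This takes $O(G^2|\mathcal T|)$ evaluations of (2.2). Starting from $\langle t,y\rangle$ gives $U_{t|g}(y)$ for all $g$. Starting from $(g,v^-)$ decides whether $(g,v^-)\preceq\langle t,y\rangle$, so $L_{t|g}(y)$ can be found by bisection.

**Remark 2 (Sampling error).** Suppose each untreated cell has a random sample of size $n_{t|g}$. Use as its band the empirical cdf plus or minus $\{\log(2|E|/\alpha)/(2n_{t|g})\}^{1/2}$, truncated to $[0,1]$. By the inequality of Massart (1990), these bands hold jointly with probability at least $1-\alpha$. Hence (2.3) gives simultaneous finite-sample confidence bands, and rejecting when (C) fails is a level-$\alpha$ test of Assumptions 1 and 2. This extends the projection approach of Hounyo (2026).

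### 2.3. Linked designs and multiple pre-treatment periods

Call a design *linked* if, for any two periods $s$ and $t$, possibly equal, some group $h(s,t)\in\mathcal A$ is untreated in both. Any design with a never-treated group in $\mathcal A$ is linked.

**Theorem 2.** *Suppose the data are standard, the design is linked and $\Theta\neq\emptyset$. Let $(\Gamma,H)$ represent one admissible array, and put*
$$R_g=\{0,1\}\cup\{H_s(Z):(s,g)\in E,\ Z\in I_s\}.$$
*Then $\Theta$ consists exactly of the arrays $(\tilde\Gamma_g\circ H_t)$ in which each $\tilde\Gamma_g$ is as in Lemma 1 and equals $\Gamma_g$ on $R_g$. Moreover, with $h=h(s,t)$,*
$$\begin{aligned}L_{t|g}(y)&=\max\{F_{s|g}(Z):(s,g)\in E,\ Z\in I_s,\ F_{s|h}(Z)\le F_{t|h}(y)\},\\ U_{t|g}(y)&=\min\{F_{s|g}(Z):(s,g)\in E,\ Z\in I_s,\ F_{s|h}(Z)\ge F_{t|h}(y)\},\end{aligned}\tag{2.4}$$
*where an empty maximum is $0$ and an empty minimum is $1$.*

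Now consider GKM's design, with $\mathcal G=\{0,1\}$, $\mathcal T=\{-T_0,\dots,1\}$, and only group 1 in period 1 treated. Let $Q_s^-(u)=\inf\{z:F_{s|0}(z)\ge u\}$ and $Q_s^+(u)=\sup\{z:F_{s|0}(z)\le u\}$. Their bounds on $F_{1|1}(y)$ are the right limits at $y$ of
$$B^L(y)=\max_{s\le0}F_{s|1}\big(Q_s^+(F_{1|0}(y))-\big),\qquad B^U(y)=\min_{s\le0}F_{s|1}\big(Q_s^-(F_{1|0}(y))\big).$$
GKM first take a supremum over $-\infty$ and the support points of $F_{1|0}$ up to $y$. This changes nothing, since $B^L$ and $B^U$ are nondecreasing functions of $F_{1|0}(y)$.

Let $J$ be the countable set of values $F_{s|0}(z-)$ and $F_{s|0}(z)$, where $s\le0$ and $z$ is a mass point of $F_{s|0}$.

**Corollary 1.** *Consider GKM's design with standard data.*

*(a) Let $\mathcal A=\{0\}$. Then $\Theta\ne\emptyset$ if and only if, for all $s,s'\le0$ and all half-lines $Z\in I_s$, $Z'\in I_{s'}$,*
$$F_{s|0}(Z)\le F_{s'|0}(Z')\ \Longrightarrow\ F_{s|1}(Z)\le F_{s'|1}(Z').\tag{2.5}$$
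*In that case the sharp bounds are (2.4) with $h=0$. They are never wider than the GKM bounds, and coincide with them whenever $F_{1|0}(y)\notin J$.*

*(b) Let $\mathcal A=\emptyset$ and $\Theta\neq\emptyset$. The sharp bounds are*
$$L_{1|1}(y)=\lim_{y'\downarrow y}\max_{s\le0}F_{s|1}\big(Q_s^-(F_{1|0}(y'))-\big),\qquad U_{1|1}(y)=\min_{s\le0}F_{s|1}\big(Q_s^+(F_{1|0}(y))\big).$$

Part (a) proves GKM's conjecture away from $J$. The exception cannot be removed.

**Example 1.** Let $T_0=0$ and $\mathcal A=\{0\}$. Let $W$ be uniform on $[0,1]$ and independent of $D$, and let the control outcome in period 1 be Bernoulli$(1/2)$. For every $y\in[0,1)$ we have $F_{1|0}(y)=1/2$. In both rows below $Q_0^-(1/2)=Q_0^+(1/2)=1/2$, and some half-line has probability $1/2$ in both groups in period 0.

| $Y_{00}$ | Range of its cdf | GKM bounds on $F_{1\mid1}(y)$ | Sharp bounds (2.4) |
|---|---|---|---|
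| $\max(W,1/2)$ | $\{0\}\cup[1/2,1]$ | $[0,1/2]$ | $\{1/2\}$ |
| $\min(W,1/2)$ | $[0,1/2)\cup\{1\}$ | $[1/2,1]$ | $\{1/2\}$ |

The second row disproves the conjecture as stated. The first shows that the claim for closed ranges also needs the exception. The GKM bounds remain valid in both.

### 2.4. Connection to Changes-in-Changes

The array (2.1) is generated by outcomes $m_t(\xi)$, where $m_t$ is the quantile function of $H_t$ and $\xi$ has cdf $\Gamma_g$ in group $g$. Conversely, consider a changes-in-changes model with nondecreasing $m_t$ and a continuously distributed unobservable whose law is constant over time within groups. Normalizing the unobservable to be uniform in the population gives (2.1). Thus copula stability and this weakly monotone model generate the same arrays for every type of outcome, although copula stability does not specify a structural function. Theorem 1 applies to both.

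## 3. Policy-relevant parameters: Aggregate social welfare effects

Let $F^{\rm obs}_{t|g}$ be the cdf of the realized outcome in a treated cell, taken as known. For a bounded measurable rank weight $\omega$, put $\Lambda(v)=\int_v^1\omega(\tau)\,d\tau$. Given weights $w_{t|g}\ge0$ on the treated cells, we aggregate GKM's social welfare treatment effects:
$$\theta(F)=\sum_{(t,g)\notin E}w_{t|g}\int\big[\Lambda(F^{\rm obs}_{t|g}(y))-\Lambda(F_{t|g}(y))\big]\,dy.\tag{3.1}$$
The choice $\omega=1$ gives an average treatment effect on the treated (ATT), and $\omega(\tau)=2(1-\tau)$ gives Gini welfare. The choice $\omega(\tau)=2\tau-1$ gives the effect on the absolute Gini index. As with the spread parameters of Stoye (2010), its extremes need not occur at the bounding functions.

Define the *cellwise bounds* $\underline\theta$ and $\overline\theta$ by replacing $\Lambda(F_{t|g}(y))$ in (3.1) with, respectively, the maximum and the minimum of $\Lambda$ on $[L_{t|g}(y),U_{t|g}(y)]$. When $\omega\ge0$, they equal $\theta(L)$ and $\theta(U)$.

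**Theorem 3.** *Suppose $\Theta\ne\emptyset$, and $L_{t|g}-F^{\rm obs}_{t|g}$ and $U_{t|g}-F^{\rm obs}_{t|g}$ are integrable whenever $w_{t|g}>0$. Then $\theta(\Theta)$ is an interval contained in $[\underline\theta,\overline\theta]$. Its endpoints are $\underline\theta$ and $\overline\theta$ in each of the following cases:*

*(i) $\omega\ge0$, and the cells with positive weight belong to one group or to one period;*

*(ii) the data are standard and the design is linked.*

Part (i) covers cohort effects and calendar-time effects in any design. Part (ii) allows arbitrary cell weights and rank weights that change sign. The next result shows that the restriction on the design in (ii) is necessary.

**Theorem 4.** *Consider standard data and designs in which every period has an untreated group in $\mathcal A$. Let $\theta$ be the equally weighted ATT over all treated cells.*

*(i) For every such design that is not linked, there are binary outcome distributions with $\Theta\neq\emptyset$ and $\sup_\Theta\theta<\overline\theta$.*

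*(ii) Computing $\sup_\Theta\theta$ from the design, the set $\mathcal A$ and the observed probabilities is NP-hard, even for binary outcomes with $\Theta\ne\emptyset$.*

The reason is that the data may leave the order of two periods' latent ranks undecided. One cell approaches its upper bound under one order, and another cell under the opposite order.

## 4. Numerical Illustration

Let the outcome be binary, with three groups, all in $\mathcal A$. The table gives $F_{t|g}(0)$ in the untreated cells. Group 0 has a temporary program with no carryover, and the other two groups adopt permanently.

| | $t=0$ | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|
| $g=0$ | 0.20 | treated | 0.30 | 0.25 |
| $g=1$ | 0.40 | 0.50 | treated | treated |
| $g=2$ | 0.10 | 0.20 | 0.15 | treated |

Consider group 1 in period 3. The only comparison of two groups in two periods uses group 0 and period 0, and gives $0.40\le F_{3|1}(0)\le1$. Theorem 1 also uses the walk
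$$\langle3,0\rangle\to(g=0,\,0.25^+)\to\langle2,0\rangle\to(g=2,\,0.15^+)\to\langle1,0\rangle\to(g=1,\,0.50^+).$$
Indeed, the table forces $H_0(0)<H_3(0)<H_2(0)<H_1(0)$, and $\Gamma_1$ can take any value in $(0.40,0.50)$ at $H_3(0)$. The sharp bounds are therefore $0.40$ and $0.50$. If the observed share of zeros in this cell is $0.60$, the bounds on its ATT shrink from $[-0.20,0.40]$ to $[-0.20,-0.10]$, and the sign is identified.

Longer walks also add testable restrictions. Take three groups and three periods. Let group $g$ be untreated only in periods $g$ and $g+1$ modulo 3, with shares of zeros $1/3$ and $2/3$ respectively. No two groups share two untreated periods, so no placebo comparison is available. Yet copula stability is refuted, since it would require $H_0(0)<H_1(0)<H_2(0)<H_0(0)$.

## 5. Conclusion

With finitely many groups and periods, the testable implications of copula stability and the sharp bounds on counterfactual distributions are given by one relation, generated by short chains of rank comparisons. This holds for arbitrary real-valued outcomes, with or without strict monotonicity, and when distributions are known only up to bands. With standard data, linked designs admit closed forms and sharp aggregation of integrable welfare effects. In other designs, bounds on monotone welfare effects still aggregate within a group or a period, while the sharp bound on the overall average is NP-hard to compute.

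## Appendix A. Proofs of the main results

### A.1. Proof of Lemma 1

Given $C$, take $H_t=F_{Y_{t0}}$ and $\Gamma_g(u)=[C(u,q_g)-C(u,q_{g-1})]/p_g$. A copula is continuous and 2-increasing with uniform margins, so these functions have the required properties.

Conversely, given (2.1), let $\bar\Gamma=\sum_gp_g\Gamma_g$. This map is nondecreasing and onto $[0,1]$, and $F_{Y_{t0}}=\bar\Gamma\circ H_t$. If $\bar\Gamma(u)=\bar\Gamma(u')$, then $\Gamma_g(u)=\Gamma_g(u')$ for every $g$. Hence $\Gamma_g=\hat\Gamma_g\circ\bar\Gamma$, where $\hat\Gamma_g$ is nondecreasing, strictly so for $g\in\mathcal A$, and $\sum_gp_g\hat\Gamma_g(u)=u$.

Set $C(u,0)=0$ and $C(u,q_g)=\sum_{h\le g}p_h\hat\Gamma_h(u)$, and interpolate linearly in the second argument. The result is a copula satisfying Assumptions 1 and 2. ∎

### A.2. Additional results

Each $I_n$ is a chain closed under arbitrary unions. It is therefore complete, and is compact and Hausdorff in its order topology. A nondecreasing real function on $I_n$ is continuous exactly when it preserves suprema and infima of nonempty sets. The set $X$ of states is a finite disjoint union of the $I_n$, so it is also compact and Hausdorff. A function $f$ is *isotone* if $a\preceq b$ implies $f(a)\le f(b)$.

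We use the following theorem of Nachbin (1965, Chapter I, Theorems 4 and 6), in the form for preorders given by Minguzzi (2013, Theorems 2.4 and 3.4 of the arXiv version).

**Extension theorem.** *Let a compact space carry a reflexive and transitive relation whose graph is closed. Every continuous isotone function from a compact subset into $[0,1]$ extends to a continuous isotone function from the whole space into $[0,1]$.*

**Lemma A.1.** *Suppose (C) holds.*

*(a) In a shortest walk establishing $a\preceq b$, successive visits to a node have strictly decreasing cuts, and there are at most $4G$ steps.*

*(b) If $(g,V)\preceq(g,V')$, then $|V|\le|V'|$.*

*(c) The graph of $\preceq$ is closed.*

*Proof.* (a) Suppose a node is visited with cut $B$ and later with $B'\supseteq B$. Delete the steps in between. By monotonicity, the remaining steps give a shorter walk that still establishes $a\preceq b$. This proves the first claim.

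Suppose the walk has more than $4G$ steps. Its first $4G+2$ states include $2G+1$ group states, all within $4G$ steps of one another. Some group is visited three times among them, with strictly decreasing cuts. At most two cuts have the same length, so the third cut is shorter than the first. This contradicts (C).

(b) This follows from (a) and (C).

(c) By (a), the graph in $I_n\times I_{n'}$ is a finite union of sets $\{(B,B'):\mu(B)\subseteq B'\}$, where $\mu$ is the identity or a composition of maps (2.2). Each $\mu$ preserves arbitrary unions, including the empty one. Hence, for any cut $B_1$, the set $\{B:\mu(B)\subseteq B_1\}$ is an initial segment with a largest element, and is closed.

Suppose $\mu(B)\supsetneq B'$. If some cut lies strictly between $B'$ and $\mu(B)$, let $B_1=B_2$ be that cut. Otherwise let $B_1=B'$ and $B_2=\mu(B)$. Then
$$\{\tilde B:\mu(\tilde B)\supsetneq B_1\}\times\{\tilde B':\tilde B'\subsetneq B_2\}$$
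is an open neighborhood of $(B,B')$ on which $\mu(\tilde B)\supsetneq\tilde B'$. So each set in the union is closed. ∎

A *level function* is a continuous isotone map $\phi:X\to[0,1]$ that equals $0$ at the smallest cut and $1$ at the largest cut of every node. We write $\phi_n(B)=\phi(n,B)$. A level function is *strict* if $\phi_g(v^+)<\phi_g(w^-)$ for all groups $g$ and all $v<w$.

**Lemma A.2.** *The formulas*
$$\phi_t(Z)=H_t(Z),\qquad[\phi_g(v^-),\phi_g(v^+)]=\{u:\Gamma_g(u)=v\}\tag{A.1}$$
*give a one-to-one correspondence between representations of admissible arrays and strict level functions. Under it,*
$$F_{t|g}(y)\le v\iff\phi\langle t,y\rangle\le\phi_g(v^+),\qquad F_{t|g}(y)\ge v\iff\phi\langle t,y\rangle\ge\phi_g(v^-).\tag{A.2}$$

*Proof. Step 1: single nodes.* Let $(\Gamma,H)$ be as in Lemma 1, and define $\phi$ by (A.1). Each $\phi_n$ is nondecreasing and runs from $0$ to $1$, and strictness holds. The function $\phi_t$ is continuous by continuity of measure. So is $\phi_g$ for $g\notin\mathcal A$, since $\phi_g(V)$ is the Lebesgue measure of $\Gamma_g^{-1}(V)$. For $g\in\mathcal A$, $\phi_g$ is the continuous inverse of $\Gamma_g$.

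Conversely, let the $\phi_n$ be continuous, nondecreasing and strict, and run from $0$ to $1$. By continuity, $H_t(y)=\phi\langle t,y\rangle$ is a cdf and $H_t(Z)=\phi_t(Z)$.

The intervals $[\phi_g(v^-),\phi_g(v^+)]$ are disjoint and increase with $v$. They also cover $[0,1]$. To see this, fix $u$ and let $v=\sup\{w:\phi_g(w^-)\le u\}$. Continuity gives $\phi_g(v^-)\le u$. If $v<1$, then $v^+$ is the infimum in $I_g$ of the cuts $w^-$ with $w>v$, so $\phi_g(v^+)\ge u$. If $v=1$, then $\phi_g(v^+)=1\ge u$.

Thus (A.1) defines a nondecreasing surjection $\Gamma_g$, which must be continuous. For $g\in\mathcal A$ the intervals are points, so $\Gamma_g$ is strictly increasing. In both directions, (A.2) follows from (A.1) and (2.1).

It remains to show that Assumption 3 holds if and only if no step decreases $\phi$.

*Step 2: upper bands.* By (A.2), $F_{t|g}\le\overline F_{t|g}$ if and only if $H_t(y)\le\phi_g(\overline F_{t|g}(y)^+)$ for all $y$. Taking the supremum over $y\in Z$ gives $\phi_t(Z)\le\phi_g(\rho_{t|g}(Z))$. The choice $Z=(-\infty,y]$ gives the converse.

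*Step 3: lower bands.* Suppose $F_{t|g}\ge\underline F_{t|g}$, and let $Z=\kappa_{t|g}(V)$. For $y\notin Z$ we have $V\subseteq\underline F_{t|g}(y-)^-$. Continuity of $\Gamma_g$ gives $\Gamma_g(H_t(y-))\ge\underline F_{t|g}(y-)$. Therefore
$$\phi_g(V)\le\phi_g\big(\underline F_{t|g}(y-)^-\big)\le H_t(y-).$$
The infimum of the right side over $y\notin Z$ is $H_t(Z)$, with the empty infimum equal to $1$. Hence $\phi_g(V)\le\phi_t(Z)$.

Conversely, suppose $\phi_g(V)\le\phi_t(\kappa_{t|g}(V))$ for all $V$. For $V=\underline F_{t|g}(y)^-$ we have $\kappa_{t|g}(V)\subseteq(-\infty,y]$. So $\phi_g(V)\le H_t(y)$, and (A.2) gives $F_{t|g}(y)\ge\underline F_{t|g}(y)$. ∎

**Lemma A.3.** *Suppose (C) holds. For every finite $S\subset X$ and every isotone $\ell:S\to\mathbb R$, there is a strict level function $\phi$ such that $\phi(a)<\phi(b)$ whenever $\ell(a)<\ell(b)$.*

*Proof.* Steps map empty cuts to empty cuts, and every node can be reached from every other. Hence each smallest cut precedes every state, and every state precedes each largest cut. It follows that a continuous isotone $f:X\to[0,1]$ taking both values $0$ and $1$ is a level function.

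Fix $g$ and rationals $v<w$ in $[0,1]$. By Lemma A.1(b), assigning $0$ to $(g,v^+)$ and $1$ to $(g,w^-)$ is isotone. By Lemma A.1(c) and the extension theorem, this assignment extends to a level function. Enumerate the resulting functions as $f_1,f_2,\dots$. Then $\phi^0=\sum_k2^{-k}f_k$ is a strict level function.

If $\ell$ is constant, take $\phi^0$. Otherwise rescale $\ell$ to have minimum $0$ and maximum $1$, and extend it to a level function $f$. For small $\eta>0$, the function $(1-\eta)f+\eta\phi^0$ has the required properties. ∎

**Lemma A.4.** *Any two admissible arrays are joined by a path $(F^\lambda)_{\lambda\in[0,1]}$ in $\Theta$ along which every $F^\lambda_{t|g}(y)$ is continuous in $\lambda$.*

*Proof.* Take convex combinations of corresponding strict level functions. These are again strict level functions. By (A.2), the sets $\{\lambda:F^\lambda_{t|g}(y)\le v\}$ and $\{\lambda:F^\lambda_{t|g}(y)\ge v\}$ are closed for every $v$. ∎

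### A.3. Proof of Theorem 1

*Part (i).* If $\Theta\ne\emptyset$, Lemma A.2 gives a strict level function $\phi$. A walk from $(g,V)$ to $(g,V')$ implies $\phi_g(V)\le\phi_g(V')$, so strictness rules out $|V'|<|V|$. Conversely, under (C), Lemma A.3 gives a strict level function and Lemma A.2 gives an admissible array. The bound on the number of steps is Lemma A.1(a).

*Validity of the bounds.* If $\langle t,y\rangle\preceq(g,v^+)$, then isotonicity and (A.2) give $F_{t|g}(y)\le v$. Likewise, $(g,v^-)\preceq\langle t,y\rangle$ gives $F_{t|g}(y)\ge v$.

*Part (iii).* The conditions hold for every admissible array, because $\langle s,y\rangle\preceq\langle t,y'\rangle$ implies $H_s(y)\le H_t(y')$. They are preserved under pointwise limits. They hold for $L$ and $U$ by transitivity and the inequality $L\le U$.

Conversely, let $(K_t)$ satisfy the conditions. Each $K_t$ is then nondecreasing. Fix a finite set $\mathcal Y\subset\mathbb R$ and $\varepsilon>0$. Let $S$ consist of:

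- the states $\langle t,y\rangle$ with $t\in\mathcal T$ and $y\in\mathcal Y$, labeled $\ell=K_t(y)$;
- the states $(g,v^-)$ and $(g,v^+)$, labeled $\ell=v$, for each $v\in[0,1]$ of the form $K_t(y)\pm\varepsilon$ with $y\in\mathcal Y$.

The labels are isotone. Between two period states this is assumed, and between two group states it is Lemma A.1(b). If $\langle t,y\rangle\preceq(g,v^\pm)$, then $K_t(y)\le U_{t|g}(y)\le v$. If $(g,v^\pm)\preceq\langle t,y\rangle$, then $v\le L_{t|g}(y)\le K_t(y)$.

Lemma A.3 and (A.2) now give an admissible array with $|F_{t|g}(y)-K_t(y)|<\varepsilon$ for all $t$ and all $y\in\mathcal Y$. Let $\varepsilon\downarrow0$ while $\mathcal Y$ increases to a countable dense set containing every discontinuity of the $K_t$. We obtain convergence on that set, and by monotonicity at every other point.

*Part (ii).* Sharpness follows from validity and (iii). Lemma A.4 gives the intermediate values.

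*Part (iv).* Fix $y_1<\dots<y_k$ and $\varepsilon>0$. The function $\ell(a)=\#\{j:\langle t,y_j\rangle\preceq a\}$ is isotone on $X$. Suppose $v=U_{t|g}(y_i)-\varepsilon\ge0$. Then $\langle t,y_j\rangle\not\preceq(g,v^+)$ for all $j\ge i$, so
$$\ell(g,v^+)<i\le\ell\langle t,y_i\rangle.$$
Apply Lemma A.3 to these finitely many states, for all $g$ and $i$ together. By (A.2), the resulting array has $F_{t|g}(y_i)>U_{t|g}(y_i)-\varepsilon$ for all $g$ and $i$.

For the lower bounds, use $\ell(a)=-\#\{j:a\preceq\langle t,y_j\rangle\}$. If $v=L_{t|g}(y_i)+\varepsilon\le1$, then $(g,v^-)\not\preceq\langle t,y_j\rangle$ for $j\le i$. Hence $\ell(g,v^-)\ge i-k>\ell\langle t,y_i\rangle$, which gives $F_{t|g}(y_i)<v$. In both cases, pass to the limit as in (iii). ∎

### A.4. Proof of Theorem 2

We use an elementary interpolation fact. Suppose a compact subset of $[0,1]^2$ contains $(0,0)$ and $(1,1)$ and is the graph of a nondecreasing function. That function is continuous, and linear interpolation across the gaps of its domain extends it to a continuous nondecreasing map of $[0,1]$ onto itself. The extension is strictly increasing if the original function is.

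Every array described in the theorem is admissible by Lemma 1. Conversely, let $(\Gamma',H')$ represent an admissible array. Since $h=h(s,t)$ is in $\mathcal A$ and is untreated in both periods,
$$H_s(Z)\le H_t(Z')\iff F_{s|h}(Z)\le F_{t|h}(Z')\iff H'_s(Z)\le H'_t(Z'),\tag{A.3}$$
and likewise with the inequalities reversed. The pairs $(H_s(Z),H'_s(Z))$, over all $s$ and $Z$, form a compact set because the $I_s$ are compact. By (A.3), this set is the graph of a strictly increasing function. Let $\psi$ be its interpolation. Then $H'_t=\psi\circ H_t$, so the array is $(\tilde\Gamma_g\circ H_t)$ with $\tilde\Gamma_g=\Gamma'_g\circ\psi$. The functions $\tilde\Gamma_g$ and $\Gamma_g$ agree on $R_g$ because both reproduce the untreated cells. This proves the description of $\Theta$.

The set $R_g$ is compact. In each gap $(a,b)$ of $R_g$, every permitted $\tilde\Gamma_g$ takes values in $[\Gamma_g(a),\Gamma_g(b)]$. We claim:

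> **(∗)** Choose a constant in $[\Gamma_g(a),\Gamma_g(b)]$ for each gap. The function equal to $\Gamma_g$ on $R_g$ and to the chosen constant on each gap is a pointwise limit of permitted functions.

To see this, enumerate the gaps and modify $\Gamma_g$ on the first $k$. On such a gap, use the chosen constant on $[a+(b-a)/(3k),\,b-(b-a)/(3k)]$ and interpolate linearly on the two end pieces. Then average with $\Gamma_g$, giving $\Gamma_g$ weight $1/k$. The result is permitted, and converges as claimed when $k\to\infty$.

By (∗), the infimum and supremum of $F_{t|g}(y)$ over $\Theta$ are the values of $\Gamma_g$ at the nearest points of $R_g$ weakly below and weakly above $H_t(y)$. By (A.3), these are the right sides of (2.4). By Theorem 1(ii), they equal $L_{t|g}(y)$ and $U_{t|g}(y)$. ∎

### A.5. Proof of Corollary 1

*Part (a).* Condition (2.5) is necessary by (2.1), since $\Gamma_0$ is strictly increasing. If it holds, the pairs $(F_{s|0}(Z),F_{s|1}(Z))$ with $s\le0$ form the compact graph of a nondecreasing function. Let $\gamma$ be its interpolation. Then $\Gamma_0(u)=u$, $\Gamma_1=\gamma$ and $H_t=F_{t|0}$ represent an admissible array, and Theorem 2 applies.

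For the comparison, put $R^s=\{F_{s|0}(Z):Z\in I_s\}$ and
$$a_s(u)=F_{s|0}(Q_s^+(u)-),\qquad b_s(u)=F_{s|0}(Q_s^-(u)).$$
With $u=F_{1|0}(y)$, we have $B^L(y)=\max_s\gamma(a_s(u))$ and $B^U(y)=\min_s\gamma(b_s(u))$. The bounds (2.4) are the same expressions, with $a_s(u)$ and $b_s(u)$ replaced by the nearest points of $R^s$ weakly below and weakly above $u$.

For $z=Q_s^\pm(u)$ we have $F_{s|0}(z-)\le u\le F_{s|0}(z)$. Thus $a_s(u)\le u\le b_s(u)$, and both lie in the closed set $R^s$. These properties survive right limits in $y$, so the GKM bounds contain (2.4).

Now let $u\notin J$. The gaps of $R^s$ are the open jump intervals of $F_{s|0}$. If $u$ lies in a gap, then $a_s$ and $b_s$ equal its endpoints on a neighborhood of $u$. Otherwise $u$ lies in no closed jump interval, so $a_s(u)=b_s(u)=u$. In the latter case, if $u<1$, points $r\in R^s$ accumulate at $u$ from the right. Since $u\le a_s(u')\le b_s(u')\le r$ for $u<u'<r$, both functions are right-continuous at $u$. In either case the right limits are the nearest points of $R^s$, so the two pairs of bounds agree.

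*Part (b).* Write $\mathrm{tr}$ for the treated group. Consider a shortest walk establishing one of
$$\text{(I)}\ \ \langle1,y\rangle\preceq(\mathrm{tr},v^+)\text{ with }v<1,\qquad\text{(II)}\ \ (\mathrm{tr},v^-)\preceq\langle1,y\rangle\text{ with }v>0.$$
By Lemma A.1, two visits to a group must have cuts $w^+$ and then $w^-$, for some $w$. The treated group is therefore visited only once. In case (I) the earlier visit would already establish the relation, and in case (II) the initial cut is not of the form $w^+$.

Suppose the control group is visited twice. The two visits are then separated by one period state $(r,Z)$. The set $Z=\kappa_{r|0}(w^+)$ is closed, and $\rho_{r|0}$ maps $(-\infty,z]$ to a nonempty closed interval. Since its image is $w^-$, the set $Z$ is $\emptyset$ or $\mathbb R$.

- In case (I), $Z=\mathbb R$ would give $(\mathrm{tr},1^+)\preceq(r,\mathbb R)\preceq(\mathrm{tr},v^+)$, contrary to Lemma A.1(b). If $Z=\emptyset$, stepping from $r$ directly to the treated group shortens the walk.
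- In case (II), $Z=\emptyset$ would give $(\mathrm{tr},v^-)\preceq(\mathrm{tr},0^-)$, contrary to Lemma A.1(b). If $Z=\mathbb R$, stepping from the treated group directly to $r$ shortens the walk.

So the control group is visited at most once. It must be visited, because a direct step between period 1 and the treated group sends a nonempty cut to the largest cut. Also $\kappa_{1|0}(\rho_{1|0}(Z))\supseteq Z$, so period 1 is not repeated. The walk thus passes through period 1, the control group, some $s\le0$ and the treated group, in this order in case (I) and in reverse in case (II).

In case (I), with $u=F_{1|0}(y)$, the successive cuts are $[0,u]$, then $\{z:z\le Q_s^+(u)\}$, and then a cut of length $F_{s|1}(Q_s^+(u))$. This gives $U_{1|1}$.

In case (II), the cut in period $s$ is $Z=\{z:F_{s|1}(z-)<v\}$. The final cut lies in $(-\infty,y]$ if and only if $F_{s|0}(z)<F_{1|0}(y')$ for all $z\in Z$ and all $y'>y$. Equivalently, $Z\subseteq(-\infty,Q_s^-(F_{1|0}(y')))$ for all $y'>y$. This means that $v\le F_{s|1}(Q_s^-(F_{1|0}(y'))-)$ for all $y'>y$, which gives $L_{1|1}$. ∎

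### A.6. Proof of Theorem 3

The function $\Lambda$ is Lipschitz. For all admissible arrays, each integrand in (3.1) is therefore dominated by a fixed multiple of $|L_{t|g}-F^{\rm obs}_{t|g}|+|U_{t|g}-F^{\rm obs}_{t|g}|$. So pointwise limits pass through the integrals. By Lemma A.4, $\theta(\Theta)$ is an interval, and by Theorem 1(ii) it lies in $[\underline\theta,\overline\theta]$.

In case (i), $\Lambda$ is nonincreasing, and the sequences in Theorem 1(iii) or (iv) approach both endpoints.

In case (ii), apply (∗) to every group, choosing on each gap a maximizer of $\Lambda$ over $[\Gamma_g(a),\Gamma_g(b)]$. By Theorem 2, the choices for different groups can be combined. Along the resulting admissible arrays, $\Lambda(F_{t|g}(y))$ converges to the maximum of $\Lambda$ on $[L_{t|g}(y),U_{t|g}(y)]$ for all $t,g,y$. Hence $\theta\to\underline\theta$. Choosing minimizers gives $\overline\theta$. ∎

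### A.7. Proof of Theorem 4

Each period has an untreated group $h\in\mathcal A$, and $H_t=\Gamma_h^{-1}\circ F_{t|h}$. Thus binary data force every admissible distribution to be binary. The ATT of a cell is then $F_{t|g}(0)-F^{\rm obs}_{t|g}(0)$. So $\theta$ is a known increasing affine function of $\Sigma=\sum_{t,g}F_{t|g}(0)$.

*Part (i).* Take periods $s\neq t$ that share no untreated group in $\mathcal A$. Let $g\in\mathcal A$ be untreated in $s$, and let $g'\in\mathcal A$ be untreated in $t$. Then $(t,g)$ and $(s,g')$ are treated. Set the share of zeros to $1/2$ in the untreated cells of periods $s$ and $t$, and to $1/4$ in all other untreated cells.

Put $H_s(0)=1/2$, $H_t(0)=3/4$, and $H_r(0)=1/4$ in the other periods. Piecewise linear functions $\Gamma_h$ reproduce the data. Only a group untreated in both $s$ and $t$ needs a flat piece, and no such group is in $\mathcal A$. The value $\Gamma_g(3/4)$ can be arbitrarily close to $1$. Hence $\Theta\ne\emptyset$ and $U_{t|g}(0)=1$. By symmetry, $U_{s|g'}(0)=1$.

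In any representation, either $H_t(0)\le H_s(0)$ or $H_s(0)\le H_t(0)$. The first gives $F_{t|g}(0)\le1/2$, and the second gives $F_{s|g'}(0)\le1/2$. So $\Sigma$ always falls short of its cellwise upper bound by at least $1/2$.

*Part (ii).* For a simple graph on $n\ge2$ vertices, it is NP-hard to minimize
$$\mathrm{LA}(\pi)=\sum_{\text{edges }\{s,t\}}|\pi(s)-\pi(t)|$$
over bijections $\pi$ from the vertices onto $\{0,\dots,n-1\}$ (Garey, Johnson and Stockmeyer, 1976). Take the vertices as periods, and create the following groups.

- For each edge $\{s,t\}$, there is one group outside $\mathcal A$. It is untreated exactly in $s$ and $t$, with share of zeros $1/2$ in both.
- For each vertex $t$ of degree $d_t$, there are $n-d_t\ge1$ groups in $\mathcal A$. They are untreated only in $t$, with share of zeros $3/4$.

Let the realized outcome be $1$ in all treated cells. The construction has polynomial size.

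Given a representation, let $\pi$ list the periods in decreasing order of $H_t(0)$, breaking ties arbitrarily. The group of edge $\{s,t\}$ has $F_{r|g}(0)\le1/2$ whenever $\pi(r)\ge\min\{\pi(s),\pi(t)\}$. It contributes at most $n/2+\min\{\pi(s),\pi(t)\}/2$ to $\Sigma$. Similarly, each group of vertex $t$ contributes at most $3n/4+\pi(t)/4$.

Conversely, fix any $\pi$ and choose distinct values $H_t(0)\in(0,1)$ in that order. For an edge group, let $\Gamma_g(H_r(0))$ equal $1$ when $\pi(r)<\min\{\pi(s),\pi(t)\}$ and $1/2$ otherwise. For a group of vertex $t$, use the value $3/4$ at $t$, and strictly ordered values just below $1$ when $\pi(r)<\pi(t)$ and just below $3/4$ when $\pi(r)>\pi(t)$. Linear interpolation gives admissible arrays that approach all the upper limits at once.

Since $2\min\{\pi(s),\pi(t)\}=\pi(s)+\pi(t)-|\pi(s)-\pi(t)|$, the terms involving $\pi$ sum to
$$\frac14\sum_td_t\,\pi(t)-\frac14\mathrm{LA}(\pi)+\frac14\sum_t(n-d_t)\,\pi(t)=\frac{n^2(n-1)}8-\frac14\mathrm{LA}(\pi).$$
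Thus $\sup_\Theta\Sigma$ equals a known constant minus $\frac14\min_\pi\mathrm{LA}(\pi)$, and computing $\sup_\Theta\theta$ is NP-hard. ∎
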